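# Network Adaptive Federated Learning: Optimal Wall Clock Regret without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients in a Federated Learning (FL) system can shorten congested rounds by compressing their updates, but training then takes more rounds. Hegde, de Veciana and Mokhtari modelled this tradeoff and showed that their policy, NAC-FL, approaches the best operating point in a fluid limit. Their theorem gives no rate, and it requires convex round durations, a strictly quasiconvex objective and a finite Markov model of congestion. We propose an anchored policy, ANAC-FL, that needs none of these three conditions, and we bound its expected wall clock time directly. If training takes order $N$ rounds and congestion has memory $\ell$, its excess over the optimal time is $O(\ell^{1/3}N^{2/3})$, even against a policy that knows the future. Without retuning, its excess over the best causal policy falls to $O(\ell\log(2N/\ell))$ under quadratic growth, with intermediate rates for flatter optima. Matching lower bounds show that these rates are optimal in both $N$ and $\ell$. We also show that NAC-FL does not attain them.

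## I. Introduction

The time taken by an FL algorithm is the number of rounds multiplied by their average duration. Lossy compression raises the first factor and lowers the second. When congestion varies, a server should therefore compress heavily in slow rounds and lightly in fast ones. It has to learn the right balance while training is under way.

Hegde, de Veciana and Mokhtari [1] formulated this as the minimization of a product of two time averages, and proposed the Frank–Wolfe type policy NAC-FL. Their main result, [1, Theorem 1], says that its running estimates concentrate at the optimal pair of averages, along some sequence of constant step sizes tending to zero. The product is not convex, so they assume strict quasiconvexity to exclude other fixed points. The consequence for the actual training time is discussed in a remark, without a bound.

This paper asks how much wall clock time must be lost to learning the network, and whether any convexity is needed to keep that loss small.

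**Contributions.** We work with the stopping model of [1]. We call the expected excess over the optimal time of [1] the *regret*. The optimal time is of order $N$, and $\ell$ plays the role of a mixing time. A single policy, which knows neither $\ell$ nor the law of the congestion, achieves all of the following bounds (Theorem 1).

| Condition on the objective | Regret | Lower bound (Theorem 2) |
|---|---|---|
| None | $O(\ell^{1/3}N^{2/3})$ | matching |
| Growth of order $p>2$ | $O\big(\ell\,(N/\ell)^{(2p-4)/(3p-4)}\big)$ | matching |
| Quadratic growth | $O(\ell\log(2N/\ell))$ | matching |
| Finite system with a unique optimum | $O(\ell)$ | not claimed |

The compression levels may be discrete. The network process may be non-Markov and nonstationary, and may have infinitely many states.

A new policy is needed for these results. Without quasiconvexity, NAC-FL can be slower than optimal by an arbitrarily large factor. Under all the assumptions of [1], its regret with step sizes $1/n$ can still be of order $N^{1-\eta}$ for arbitrarily small $\eta>0$ (Proposition 1).

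### A. Related Work

The closest work is [1], from which we take the model, the benchmark and the form of the decision in each round. Later papers on adapting compression to delay or time constraints, such as [2], [3], use different formulations. We know of no earlier finite-time guarantee for the problem of [1].

The analysis in [1] follows Stolyar's treatment of gradient scheduling [4]. For smooth concave utilities and i.i.d. states, Neely proved a utility gap of $O(\log n/n)$ after $n$ slots [5]. He also proved a matching converse by reduction to Bernoulli estimation [6], and our logarithmic lower bound uses that idea. For nonconvex objectives, Wei and Neely [7] bound a Frank–Wolfe gap, which measures stationarity and not global optimality. Constant regret is known in online resource allocation with linear rewards; see [8]. These results do not cover global minimization of a product up to a stopping time that the policy itself influences.

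The exponent $2/3$ has a precedent in mean-variance bandits [9], [10], where changing actions is also penalized through an empirical variance. Our worst-case lower bound exploits the same mechanism.

We borrow three further tools. Reducing a product to a one-parameter family of sums is classical in multiplicative programming [11]. Proximal terms with geometrically increasing weights are used in stochastic convex optimization [12]. The moment estimate in Lemma A.1 follows a method of Rio [13].

### B. Paper Organization

Section II sets up the model. Section III presents the policy and the main theorem. Section IV gives the lower bounds and the comparison with NAC-FL. Section V treats computation and unknown $N$, and Section VI concludes. All proofs are in the appendices.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, constants depend only on the bound $B$ introduced below. We write $\mu f=\int f\,d\mu$, $\operatorname{osc}f=\sup f-\inf f$ and $\|X\|_4=(\mathbb E X^4)^{1/4}$.

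## II. Model Setup

In round $n$ the server observes an exogenous network state $C_n$ in a standard Borel space $\mathcal C$. It then chooses the clients' compression parameters $Q_n$ from a measurable space $\mathcal Q$. The round lasts $d_n=d(Q_n,C_n)$. The number of local steps is fixed and omitted from the notation.

Let $D_n=\sum_{i\le n}d_i$. If the target accuracy is first reached in round $R$, the wall clock time is $T=D_R$. For the analysis, every policy is continued past round $R$.

Let $\mathcal F_n$ be generated by $C_1,\dots,C_n$ and an independent random seed. We distinguish three kinds of policies:

- A *causal* policy has $Q_n$ measurable with respect to $\mathcal F_n$.
- A *stationary* policy has $Q_n=\pi(C_n)$ for a measurable map $\pi$.
- A *clairvoyant* policy may use the entire sequence $(C_n)_n$.

## III. Anchored Network Adaptive Compression (ANAC-FL)

We make three standing assumptions. As in [1], the functions $h$ and $d$ are known to the server.

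**Assumption 1.** There are $N\ge1$ and a measurable $h:\mathcal Q\to[1,B]$ such that, with $h_n=h(Q_n)$ and $H_n=\sum_{i\le n}h_i$,
$$R=\min\{n\ge 1:\ n^2>NH_n\}.$$

This is [1, Assumption 1] with $\|\boldsymbol h_\varepsilon(q)\|=Nh(q)$. Thus $N\to\infty$ as the tolerance $\varepsilon$ tends to zero. The constant $B$ expresses [1, Assumption 2], that the number of rounds has the same order for all compression choices. Note that
$$N<R\le\bar n:=\lfloor BN\rfloor+1\le 2BN. \tag{1}$$
We write $\bar h_n=H_n/n$ and $\bar d_n=D_n/n$.

**Assumption 2.** The function $d$ is measurable with values in $[1,B]$. For $\lambda\in\Lambda:=[1/B,B]$, the minimum
$$\phi(\lambda,c)=\min_{q\in\mathcal Q}\{d(q,c)+\lambda^2h(q)\}$$
is attained by a choice $\pi_\lambda(c)$ that is jointly measurable in $(\lambda,c)$.

Durations are also positive and bounded in [1], and the lower bound $1$ fixes the unit of time. NAC-FL solves a minimization of the same form in each round. We assume neither convexity nor monotonicity.

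**Assumption 3.** There are a probability measure $\mu$ and a number $\ell\in[1,N]$ such that, for all $n\ge0$ and $r\ge1$, almost surely
$$\sup_{A}\Big|\sum_{j=1}^r\big(P(C_{n+j}\in A\mid\mathcal F_n)-\mu(A)\big)\Big|\le\ell .$$

Every irreducible finite Markov chain satisfies this inequality for some $\ell$, from any initial state. So does every uniformly ergodic chain, with $\ell$ equal to twice its $1/4$-mixing time. For i.i.d. states one can take $\ell=1$. We put $M=N/\ell$.

### A. Expected Wall Clock Time Formulation

For a stationary policy $\pi$, let $h^\pi=\int h(\pi(c))\,\mu(dc)$ and $d^\pi=\int d(\pi(c),c)\,\mu(dc)$. Define
$$g^2=\inf_\pi h^\pi d^\pi,\qquad t^*=Ng^2,\qquad \operatorname{Reg}=\mathbb E[T]-t^*,$$
with $g\in[1,B]$. The quantity $t^*$ is the optimal value $\hat t_\varepsilon^{\pi^*}$ of [1]. We call $(h^\pi,d^\pi)$ an *optimal pair* if $h^\pi d^\pi=g^2$.

We refer to $\lambda$ as a *price*, and set
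$$f(\lambda,c)=\frac{\phi(\lambda,c)}{2\lambda},\qquad F(\lambda)=\mu f(\lambda,\cdot),\qquad \Delta(\lambda)=F(\lambda)-g .$$
The first lemma reduces the search over policies to one dimension. It also expresses the excess time as a sum over rounds.

**Lemma 1.**

(i) *We have $\min_\Lambda\Delta=0$. For $\pi=\pi_\lambda$,*
$$2\lambda\Delta(\lambda)=\frac{h^\pi d^\pi-g^2}{h^\pi}+\frac{(\lambda h^\pi-g)^2}{h^\pi}. \tag{2}$$

(ii) *Let $L_n(b)=\sum_{i\le n}(d_i+b^2h_i-2gb)$ and $Y_n=D_n-g^2n^2/H_n$. On every sample path of every policy,*
$$Y_n=\min_{b\in\Lambda}L_n(b),\qquad Y_R\le T-t^*\le Y_R+2B^2. \tag{3}$$

The second lemma shows how little can be gained over $t^*$ with additional information.

**Lemma 2.**

(i) *Some stationary policy has $\operatorname{Reg}\lesssim\ell$.*

(ii) *Every causal policy, even one that knows the law of $(C_n)_n$, has $\operatorname{Reg}\ge-C\ell\log(2M)$.*

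(iii) *Every clairvoyant policy has $\operatorname{Reg}\ge-C\sqrt{\ell N}$.*

These lemmas are proved in Appendices C and D.

### B. ANAC-FL: Informal Description

NAC-FL plays $\pi_\lambda$ with $\lambda^2$ equal to the ratio of its running averages of $d$ and $h$. This is a local search. However, observing $C_n$ reveals $f(\lambda,C_n)$ for every $\lambda$, so the server can estimate all of $F$ and search globally.

A global search creates a new difficulty, because mixing two good operating points can be bad. The pairs $(1,4)$ and $(4,1)$ both have product $4$, while their midpoint has product $6.25$. Past rounds thus commit the server to the prices it has used.

Roughly, moving the price by $x$ after $n$ rounds costs $nx^2$, while lowering $F$ by $y$ saves $Ny$. This suggests anchoring each new price to the previous one with weight $n/N$.

> **Algorithm 1: ANAC-FL**
>
> Set $\lambda_0=1$, $n_k=2^k$, $I_k=\{2^k,\dots,2^{k+1}-1\}$ and $\rho_k=n_k/N$.
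>
> For epochs $k=0,1,\dots$, until training ends:
>
> 1. In each round $n\in I_k$, observe $C_n$ and use $Q_n=\pi_{\lambda_k}(C_n)$.
> 2. Form $\hat F_k(\lambda)=n_k^{-1}\sum_{n\in I_k}f(\lambda,C_n)$.
> 3. Let $\lambda_{k+1}$ be the smallest minimizer over $\Lambda$ of $\hat F_k(\lambda)+\rho_k(\lambda-\lambda_k)^2$.

### C. ANAC-FL: Formal Description

The general guarantee needs only the standing assumptions. Faster rates hold under the following optional condition, whose parameters the policy does not use.

**Assumption 4 (growth of order $p$).** There are $p\in[2,\infty)$, $\gamma>0$ and $h^*\in[1,B]$ such that every stationary policy satisfies
$$h^\pi d^\pi-g^2\ge\gamma|h^\pi-h^*|^p .$$

Define
$$\psi_2(M)=\log(2M),\qquad \psi_p(M)=M^{\frac{2p-4}{3p-4}}\quad(2<p<\infty),\qquad \psi_\infty(M)=M^{2/3}.$$

**Theorem 1.** *Under Assumptions 1–3, ANAC-FL satisfies the following.*

(a) *$\operatorname{Reg}\le C\ell\,\psi_\infty(M)=C\ell^{1/3}N^{2/3}$, where $C$ depends only on $B$.*

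(b) *Under Assumption 4, $\operatorname{Reg}\le C\ell\,\psi_p(M)$, where $C$ depends only on $B,p,\gamma$.*

(c) *If $\mathcal Q$ and $\mathcal C$ are finite and the optimal pair is unique, then $\operatorname{Reg}\le C\ell$, where $C$ depends only on $B,h,d,\mu$.*

The proof is in Appendix B. The type of conclusion obtained in [1, Theorem 1] now follows from uniqueness alone, as shown in Appendix D.

**Corollary 1.** *Fix $h$, $d$ and the network process, and suppose the optimal pair $(h^*,d^*)$ is unique. Under ANAC-FL, $(\bar h_R,\bar d_R)\to(h^*,d^*)$ in probability as $N\to\infty$.*

**Remark 1.** By Lemma 2, parts (a) and (b) remain true if $t^*$ is replaced by the expected time of the best causal policy that knows the law of the network. Part (a) also holds against every clairvoyant policy. In particular, ANAC-FL is within a factor $1+O((\ell/N)^{1/3})$ of optimal on every instance.

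## IV. Lower Bounds and Comparison with NAC-FL

### A. Additional Model Details

One client and two network states suffice. Let $\mathcal Q=[1,3]$, $h(q)=q$ and $\mathcal C=\{-1,1\}$. For $p\in[2,\infty]$, set
$$d(q,c)=\frac{J_p(q)}q+c,\qquad J_p(q)=6+\frac{|q-2|^p}{p}\quad(p<\infty),\qquad J_\infty(q)=6. \tag{4}$$
For $|\theta|\le1/2$, let $\mu_\theta$ be the law on $\mathcal C$ with mean $\theta$. Under $P_\theta$, the first state has law $\mu_\theta$. In each later round the state is redrawn from $\mu_\theta$ with probability $1/\ell$, and is otherwise unchanged.

Appendix E checks that these systems satisfy Assumptions 1–3 with $B=8$. For $p<\infty$ they satisfy Assumption 4 with $\gamma=2^{2-p}/p$. Their durations are strictly convex and decreasing in $q$, and their chains are stationary, irreducible and aperiodic. Hence they also satisfy Assumptions 1–4 of [1].

### B. Results

**Theorem 2.** *For each $p\in[2,\infty]$ there are $c_p,M_p>0$ with the following property. For all $\ell\ge1$ and $N\ge M_p\ell$, every causal policy for system (4) satisfies*
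$$\sup_{|\theta|\le1/2}\operatorname{Reg}_\theta\ \ge\ c_p\,\ell\,\psi_p(N/\ell).$$
*The policy may know everything except $\theta$.*

Thus parts (a) and (b) of Theorem 1 are minimax optimal up to constant factors. The proof is in Appendix E.

We next consider NAC-FL as analyzed in [1], that is, with its parameter $\alpha$ equal to $1$. In our normalization, it chooses $Q_n$ to minimize $\hat r^{n-1}d(q,C_n)+\hat d^{n-1}h(q)$ and then updates
$$(\hat r^n,\hat d^n)=(1-\beta_n)(\hat r^{n-1},\hat d^{n-1})+\beta_n(h_n,d_n),$$
starting from positive initial values.

**Proposition 1.** *Consider one client, one network state and $h(q)=q$.*

(a) *Let $B>2$, $\mathcal Q=[1,2]$ and $d(q)=B-(B-1)(q-1)$. If $\hat d^0>(B-1)\hat r^0$, then NAC-FL has $T\ge(B/2)\,t^*$ for all step sizes $\beta_n\in[0,1]$.*

(b) *Let $0<\kappa\le1$, $\mathcal Q=[1,3]$ and $d(q)=(6+\kappa(q-2)^2/2)/q$. If $\hat d^0\ge8\hat r^0$ and $\beta_n=1/n$, then NAC-FL has*
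$$\operatorname{Reg}\ge(\kappa/8)N^{1-2\kappa/3}.$$

The proof is in Appendix F. Part (a) shows that NAC-FL cannot dispense with quasiconvexity. In part (b) the objective $q\,d(q)$ is strongly convex, all five assumptions of [1, Theorem 1] hold, and the step sizes are those of the experiments in [1]. On the same instance, ANAC-FL has regret $O(\log 2N)$.

## V. ANAC-FL in Practice

The decision in each round is the same optimization as in NAC-FL. The additional work is a one-dimensional search at the end of each of $O(\log 2N)$ epochs, which requires evaluating $\phi$ at the states stored during the epoch. A grid of $O(N)$ prices solves this search to additive error $1/N$. This is accurate enough for Theorem 1 (Remark B.1).

Algorithm 1 uses the scale $N$. This is part of the known function $\boldsymbol h_\varepsilon$ in [1], but it may be hard to estimate. Call a causal policy *horizon-free* if its decisions do not depend on $N$.

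**Proposition 2.**

(a) *With $\rho_k=2^{-k/4}$, Algorithm 1 is horizon-free. For fixed $h$, $d$ and network process satisfying Assumptions 1–3, it has $\mathbb E[T]/t^*\to1$ as $N\to\infty$. It also satisfies Theorem 1(b) for $p=2$, and Theorem 1(c).*

(b) *Consider system (4) with $p=\infty$ and $\ell=1$. No horizon-free policy has $\sup_\theta\operatorname{Reg}_\theta=O(N^{1-\eta})$ for any $\eta>0$.*

So $N$ is not needed for asymptotic optimality or for logarithmic regret, but some knowledge of it is needed for any polynomial saving in the worst case. The proof is in Appendix F.

## VI. Conclusion

In the model of [1], asymptotically optimal compression requires no convexity. The worst-case cost of learning the network is of order $\ell^{1/3}N^{2/3}$, and one policy attains the optimal cost for every growth order.

The results retain the stopping model of [1], which idealizes convergence bounds for FL algorithms. They also retain bounded durations, so they do not cover the log-normal delays simulated in [1]. We have not evaluated the policy experimentally.

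## Appendix A. Fluctuations of the Network Process

**Lemma A.1.** *Let $a\ge0$ be an integer, and let $\chi:\mathcal C\to[0,1]$ be an $\mathcal F_a$-measurable random function. Put $\xi_i=\chi(C_{a+i})-\mu\chi$ and $S_r=\sum_{i=1}^r\xi_i$.*

(i) *For every bounded stopping time $\sigma\ge a$, $|\mathbb E[S_{\sigma-a}\mid\mathcal F_a]|\le2\ell$.*

(ii) *$\mathbb E[S_r^2\mid\mathcal F_a]\le4\ell r$ and $\mathbb E[S_r^4\mid\mathcal F_a]\le96\ell^2r^2$.*

By rescaling, the lemma applies to any bounded $\chi$.

*Proof.* Assumption 3 gives $|\mathbb E[S_r-S_i\mid\mathcal F_{a+i}]|\le\ell$ for $0\le i\le r$. For (i), take a constant $r\ge\sigma-a$ and write
$$S_{\sigma-a}=S_r-\sum_{i=0}^r\mathbf 1\{\sigma=a+i\}(S_r-S_i).$$
Each of the two terms has conditional mean at most $\ell$ in absolute value.

For (ii), let $G(x)=x^2$ or $G(x)=x^4$. Convexity and summation by parts give
$$G(S_r)\le\sum_{i=1}^rG'(S_i)\xi_i=\sum_{i=1}^r\big(G'(S_i)-G'(S_{i-1})\big)(S_r-S_{i-1}).$$
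Given $\mathcal F_{a+i}$, the last factor has mean at most $1+\ell\le2\ell$ in absolute value. Therefore
$$\mathbb E[G(S_r)\mid\mathcal F_a]\le2\ell\sum_{i=1}^r\mathbb E\big[|G'(S_i)-G'(S_{i-1})|\ \big|\ \mathcal F_a\big].$$
For $G(x)=x^2$, each increment of $G'$ is at most $2$ in absolute value, which gives the first bound. For $G(x)=x^4$, it is at most $6(S_i^2+S_{i-1}^2)$, whose conditional mean is at most $48\ell r$. This gives the second. ∎

The functions $\phi(\cdot,c)$ and $f(\cdot,c)$ are minima of uniformly Lipschitz functions on $\Lambda$. They are therefore bounded and Lipschitz, with constants depending only on $B$. Let $f'(u,c)$ be a bounded, jointly measurable version of the almost everywhere derivative of $f$ in its first argument. Put
$$Z_k=\hat F_k-F,\qquad s_k=\min\{1,\sqrt{\ell/n_k}\},\qquad\mathcal G_k=\mathcal F_{2^k-1}.$$
The price $\lambda_k$ is $\mathcal G_k$-measurable.

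**Lemma A.2.** *We have $\|\operatorname{osc}Z_k\|_4\lesssim s_k$. Moreover, for $p\ge2$, $a>0$ and any $\mathcal G_k$-measurable $v\in\Lambda$,*
$$\mathbb E\sup_{\lambda\in\Lambda}\big\{|Z_k(\lambda)-Z_k(v)|-a|\lambda-v|^p\big\}\lesssim a^{-\frac1{p-1}}s_k^{\frac p{p-1}}. \tag{5}$$

*Proof.* By Fubini's theorem, $Z_k(\lambda)-Z_k(v)=\int_v^\lambda W(u)\,du$, where
$$W(u)=\frac1{n_k}\sum_{n\in I_k}\big(f'(u,C_n)-\mu f'(u,\cdot)\big).$$
Boundedness and Lemma A.1 give $\mathbb E[W(u)^4\mid\mathcal G_k]\lesssim s_k^4$. The first claim follows from $\operatorname{osc}Z_k\le\int_\Lambda|W|$ and Minkowski's inequality.

The integral of $a|u-v|^{p-1}$ over the interval between $v$ and $\lambda$ is at most $a|\lambda-v|^p$. Hence the supremum in (5) is at most
$$\int_\Lambda\big(|W(u)|-a|u-v|^{p-1}\big)_+\,du .$$
Use $(x-y)_+\le\min\{x,x^4/y^3\}$ for $x\ge0$ and $y>0$, and condition on $\mathcal G_k$. The expectation is at most a constant times
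$$\int_0^\infty\min\Big\{s_k,\frac{s_k^4}{a^3t^{3(p-1)}}\Big\}\,dt=\Big(1+\frac1{3p-4}\Big)s_k\Big(\frac{s_k}a\Big)^{\frac1{p-1}}.\qquad∎$$

We also need an elementary fact about recursions.

**Lemma A.3.** *Suppose nonnegative numbers satisfy $x_{k+1}\le A(w_kx_k+1)$ for $k<j$, and $\sum_{k<j}w_k\le W$. Then $\max_{k\le j}x_k$ is bounded in terms of $x_0$, $A$ and $W$ only.*

*Proof.* A step with $Aw_k\le1/2$ does not increase $\max\{x_k,2A\}$. There are at most $2AW$ other steps, and each multiplies this quantity by at most $AW+1$. ∎

## Appendix B. Proof of Theorem 1

We first bound the regret in terms of the quality and the movement of the prices. We then control both through the anchored update. Let
$$K=\lfloor\log_2\bar n\rfloor,\qquad e_k=\mathbb E\,\Delta(\lambda_k),\qquad m_k=\mathbb E(\lambda_{k+1}-\lambda_k)^2 .$$
Training ends by epoch $K$. By (1),
$$\sum_{k\le K}n_k\lesssim N,\qquad\sum_{k\le K}\min\{n_k,\ell\}\lesssim\ell\log(2M). \tag{6}$$

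### A. Regret Decomposition

**Proposition B.1.** *For any deterministic weights $\rho_k\ge0$, Algorithm 1 satisfies*
$$\operatorname{Reg}\lesssim\ell\log(2M)+\sum_{k\le K}n_k(e_k+m_k).$$

*Proof.* Let $k_R$ be the epoch containing $R$, and put $v=\lambda_{k_R}$. By (3), it suffices to bound $\mathbb E L_R(v)$. For $n\in I_k$,
$$d_n+v^2h_n-2gv=\big[\phi(\lambda_k,C_n)-2g\lambda_k\big]+(v-\lambda_k)^2h_n+2(v-\lambda_k)(\lambda_kh_n-g).$$
The last two terms vanish in epoch $k_R$. Put $U_k=\sum_{n\in I_k}(\lambda_kh_n-g)$. Since $2(v-\lambda_k)U_k\le n_k(v-\lambda_k)^2+U_k^2/n_k$,
$$L_R(v)\le\sum_{k\le K}\ \sum_{n\in I_k,\,n\le R}\big[\phi(\lambda_k,C_n)-2g\lambda_k\big]+\sum_{k\le K}\frac{U_k^2}{n_k}+(B+1)\sum_{k<k_R}n_k(v-\lambda_k)^2 .$$

*First sum.* The bracket equals $2\lambda_k\Delta(\lambda_k)+\phi(\lambda_k,C_n)-\mu\phi(\lambda_k,\cdot)$. Apply Lemma A.1(i) to the stopping time $R$ truncated to $[2^k-1,2^{k+1}-1]$, or use boundedness if $n_k\le\ell$. The expected contribution of epoch $k$ is $\lesssim n_ke_k+\min\{n_k,\ell\}$.

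*Second sum.* With $\pi=\pi_{\lambda_k}$,
$$U_k=n_k(\lambda_kh^\pi-g)+\lambda_k\sum_{n\in I_k}(h_n-h^\pi).$$
By (2) and Lemma A.1(ii), $\mathbb E U_k^2/n_k\lesssim n_ke_k+\min\{n_k,\ell\}$.

*Third sum.* For $k<k_R$,
$$\sqrt{n_k}\,|v-\lambda_k|\le\sum_{i=k}^K2^{-(i-k)/2}\sqrt{n_i}\,|\lambda_{i+1}-\lambda_i| .$$
Young's convolution inequality gives, on every path,
$$\sum_{k<k_R}n_k(v-\lambda_k)^2\le(1-2^{-1/2})^{-2}\sum_{i\le K}n_i(\lambda_{i+1}-\lambda_i)^2 .$$
The three estimates and (6) complete the proof. ∎

### B. The Late Epochs

By the definition of $\lambda_{k+1}$, for every $v\in\Lambda$,
$$\Delta(\lambda_{k+1})+\rho_k(\lambda_{k+1}-\lambda_k)^2\le\Delta(v)+\rho_k(v-\lambda_k)^2+Z_k(v)-Z_k(\lambda_{k+1}). \tag{7}$$
Take $v=\lambda_k$, and apply (5) with $p=2$ and $a=\rho_k/2$. Since $\rho_k=n_k/N$,
$$e_{k+1}+\frac{n_k}{2N}\,m_k\le e_k+C\frac{\ell N}{n_k^2}.$$
Sum these inequalities starting from an index $j$. Both $\max_{j\le k\le K}e_k$ and $N^{-1}\sum_{j\le k\le K}n_km_k$ are then $\lesssim e_j+\ell N/n_j^2$. By Proposition B.1, for every $j\ge0$,
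$$\operatorname{Reg}\lesssim\ell\log(2M)+\sum_{k<j}n_k(e_k+m_k)+Ne_j+\frac{\ell N^2}{n_j^2}. \tag{8}$$
For $j>K$ this is immediate from Proposition B.1. The index $j$ enters only the analysis.

### C. Proof of Part (a)

Let $\lambda^*$ be a zero of $\Delta$. Choose $j\ge1$ with $\ell M^{2/3}<n_j\le2\ell M^{2/3}$. Inequality (7) with $v=\lambda^*$ and Lemma A.2 give
$$e_j\lesssim\rho_{j-1}+s_{j-1}\lesssim M^{-1/3}.$$
Since $e_k,m_k\lesssim1$, the sum in (8) is $\lesssim n_j$. Every term of (8) is therefore $\lesssim\ell M^{2/3}$. ∎

### D. Proof of Part (b)

Constants may now depend on $p$ and $\gamma$. Put $\lambda^*=g/h^*\in\Lambda$. For $\pi=\pi_\lambda$, identity (2) and Assumption 4 give
$$|\lambda-\lambda^*|\le|\lambda h^\pi-g|+B|h^\pi-h^*|\lesssim\Delta(\lambda)^{1/2}+\Delta(\lambda)^{1/p}.$$
As $\Delta$ is bounded and $p\ge2$, there is a constant $\gamma'>0$ with
$$\Delta(\lambda)\ge\gamma'|\lambda-\lambda^*|^p\qquad(\lambda\in\Lambda). \tag{9}$$
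Since $\Delta$ has a zero, $\Delta(\lambda^*)=0$. By Jensen's inequality, $\mathbb E(\lambda_k-\lambda^*)^2\lesssim e_k^{2/p}$.

Let $\delta_k=s_k^{1/(p-1)}$. Take $v=\lambda^*$ in (7), and bound half of $\Delta(\lambda_{k+1})$ from below by (9). Then (5) with $a=\gamma'/2$ gives
$$e_{k+1}\lesssim\rho_ke_k^{2/p}+\delta_k^p .$$
Set $x_k=e_k/\delta_k^p$ and $w_k=\rho_k\delta_k^{2-p}$. Using $\delta_k^p\le2\delta_{k+1}^p$ and $x^{2/p}\le1+x$, we obtain
$$x_{k+1}\lesssim w_k(1+x_k)+1,\qquad x_0\lesssim1. \tag{10}$$

Let $j$ be the least index with $n_j\ge\ell M^{(2p-2)/(3p-4)}$. Then
$$n_j\asymp\ell M^{\frac{2p-2}{3p-4}},\qquad\delta_j\asymp M^{-\frac1{3p-4}},\qquad w_j\asymp1 .$$
Since $w_{k+1}\ge2w_k$, we have $\sum_{k<j}w_k\lesssim1$. Lemma A.3 gives $e_k\lesssim\delta_k^p$ for all $k\le j$.

For $k<j$, it follows that $m_k\lesssim e_k^{2/p}+e_{k+1}^{2/p}\lesssim\delta_k^2$. Hence
$$\sum_{k<j}n_k(e_k+m_k)\lesssim\sum_{k<j}n_k\delta_k^2\lesssim\ell+\ell\sum_{k<j:\ n_k>\ell}\Big(\frac{n_k}\ell\Big)^{\frac{p-2}{p-1}}\lesssim\ell\,\psi_p(M).$$
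Finally, $Ne_j\lesssim N\delta_j^p$, and both $N\delta_j^p$ and $\ell N^2/n_j^2$ are of order $\ell M^{(2p-4)/(3p-4)}$. Substituting into (8) proves (b). ∎

### E. Proof of Part (c)

Constants may now depend on $h$, $d$ and $\mu$. There are finitely many stationary policies and one optimal pair $(h^*,d^*)$. Thus Assumption 4 and (9) hold with $p=2$. By (2), there is also a constant $\eta>0$ such that $\pi_\lambda$ is optimal whenever $\Delta(\lambda)<\eta$.

An optimal policy $\pi$ satisfies
$$d^\pi+(\lambda^*)^2h^\pi=2g\lambda^*=\mu\phi(\lambda^*,\cdot).$$
It therefore attains $\phi(\lambda^*,c)$ at every state with $\mu(c)>0$. By Assumption 3, the expected number of visits to the other states is at most $\ell$. Bounding $Y_R$ by $L_R(\lambda^*)$ in (3) and using Lemma A.1(i), we get
$$\operatorname{Reg}\lesssim\ell+\sum_{k\le K}n_k\,P(\Delta(\lambda_k)\ge\eta).$$

By (7) and (9),
$$\Delta(\lambda_{k+1})\le(\rho_k/\gamma')\Delta(\lambda_k)+\operatorname{osc}Z_k .$$
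Thus $y_k=\|\Delta(\lambda_k)\|_4/s_k$ satisfies $y_{k+1}\lesssim\rho_ky_k+1$. As $\sum_{k\le K}\rho_k\lesssim1$, Lemma A.3 gives $y_k\lesssim1$ for $k\le K$. Markov's inequality yields $P(\Delta(\lambda_k)\ge\eta)\lesssim s_k^4$. The claim follows because $\sum_kn_ks_k^4\lesssim\ell$. ∎

**Remark B.1.** Solving step 3 of Algorithm 1 to additive error $1/N$ adds $1/N$ to the right side of (7). Every use of (7) above has $n_k\lesssim N$, so $1/N\lesssim\min\{s_k^2,\ell N/n_k^2\}$. Since $s_k^2\le\delta_k^p\le s_k$, the error is absorbed into the existing terms.

## Appendix C. Proof of Lemma 1

For $\pi=\pi_\lambda$, we have $2\lambda\Delta(\lambda)=d^\pi+\lambda^2h^\pi-2g\lambda$. This rearranges to (2), so $\Delta\ge0$.

Conversely, take any stationary $\pi$ and put $\lambda=\sqrt{d^\pi/h^\pi}\in\Lambda$. Then
$$F(\lambda)\le\frac{d^\pi+\lambda^2h^\pi}{2\lambda}=\sqrt{h^\pi d^\pi}.$$
Thus $\inf_\Lambda\Delta=0$, and the infimum is attained by continuity. This proves (i).

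The quadratic $L_n(b)=D_n+b^2H_n-2gbn$ is minimized at $b_n=g/\bar h_n\in\Lambda$, where its value is $Y_n$. Moreover,
$$T-t^*=Y_R+g^2\big(R^2/H_R-N\big).$$
The definition of $R$ gives $R^2>NH_R$ and $(R-1)^2\le NH_{R-1}\le NH_R$. Hence
$$0<R^2/H_R-N\le(2R-1)/H_R\le2,$$
which proves (ii). ∎

## Appendix D. Proofs of Lemma 2 and Corollary 1

*Proof of Lemma 2.* Put $z(b,c)=\phi(b,c)-\mu\phi(b,\cdot)$.

(i) Let $\Delta(\lambda^*)=0$. Under $\pi_{\lambda^*}$, we have $L_R(\lambda^*)=\sum_{n\le R}z(\lambda^*,C_n)$. Apply (3) and Lemma A.1(i).

(ii) Let $b_n=g/\bar h_n$. Since $\mu\phi(b,\cdot)\ge2gb$ on $\Lambda$,
$$Y_n-Y_{n-1}\ge L_n(b_n)-L_{n-1}(b_n)\ge\phi(b_n,C_n)-2gb_n\ge z(b_n,C_n).$$
Let $a=\lceil\ell\rceil$. Then $a\le R$ and $|Y_a|\lesssim\ell$. Telescoping in the first argument of $z$ gives
$$Y_R\ge Y_a+\sum_{a<n\le R}z(b_a,C_n)+\sum_{a<i\le\bar n}\ \sum_{i\le n\le R}\big[z(b_i,C_n)-z(b_{i-1},C_n)\big].$$
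By Lemma A.1(i), the first sum has mean $O(\ell)$.

The function $z(b_i,\cdot)-z(b_{i-1},\cdot)$ is $\mathcal F_i$-measurable and has $\mu$-mean zero. It is uniformly $O(1/i)$, because $|b_i-b_{i-1}|\le B^2/i$. Bound the term $n=i$ directly, and apply Lemma A.1(i) with $\sigma=\max\{R,i\}$ to the rest. The $i$th inner sum then has mean $O(\ell/i)$. Summing over $i$ and using (3) proves (ii).

(iii) For a fixed function $\chi$ with $|\chi|\lesssim1$, let $S_r(\chi)=\sum_{n\le r}(\chi(C_n)-\mu\chi)$. Each interval $\{1,\dots,r\}$ with $r\le\bar n$ is a disjoint union of dyadic blocks of distinct lengths. At most $2^{K+1-i}$ blocks of length $2^i$ occur. By Lemma A.1(ii),
$$\Big\|\max_{r\le\bar n}|S_r(\chi)|\Big\|_4\lesssim\sum_{i=0}^K\big(2^{K+1-i}\ell^22^{2i}\big)^{1/4}\lesssim\sqrt{\ell N}.$$
Also,
$$\sup_\lambda|S_r(f(\lambda,\cdot))|\le|S_r(f(1,\cdot))|+\int_\Lambda|S_r(f'(u,\cdot))|\,du .$$
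Therefore $\Xi:=N^{-1}\max_{r\le\bar n}\sup_\lambda|S_r(f(\lambda,\cdot))|$ satisfies $\mathbb E\,\Xi\lesssim M^{-1/2}$.

For any sequence of decisions, put $\hat\lambda=(\bar d_R/\bar h_R)^{1/2}\in\Lambda$. Since $R>N\bar h_R\ge N$,
$$\sqrt{T/N}\ge\sqrt{\bar h_R\bar d_R}=\frac{\bar d_R+\hat\lambda^2\bar h_R}{2\hat\lambda}\ge\frac1R\sum_{n\le R}f(\hat\lambda,C_n)\ge g+\Delta(\hat\lambda)-\Xi. \tag{11}$$
Thus $T\ge N(g-\Xi)_+^2\ge t^*-2gN\Xi$. Taking expectations proves (iii). ∎

*Proof of Corollary 1.* Let $X=(\bar h_R\bar d_R)^{1/2}-g+\Xi$. By (11), $X\ge\Delta(\hat\lambda)\ge0$. By (11), Jensen's inequality and Theorem 1(a), $\mathbb E X\to0$. Hence $(\bar h_R\bar d_R)^{1/2}\to g$ and $\Delta(\hat\lambda)\to0$ in probability.

By (2) and uniqueness of the optimal pair, the only zero of $\Delta$ is $g/h^*$. Continuity and compactness give $\hat\lambda\to g/h^*$ in probability. The limits of the product and the ratio of $\bar d_R$ and $\bar h_R$ now yield the claim. ∎

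## Appendix E. Proof of Theorem 2

Constants in this appendix depend only on $p$.

### A. Properties of the Instances

Write $J=J_p$. On $[1,3]$ we have $6\le J\le6.5$, $|J'|\le1$ and $J''\ge0$. Thus $1\le d\le7.5$, and
$$\Big(\frac Jq\Big)'=\frac{qJ'-J}{q^2}<0,\qquad\Big(\frac Jq\Big)''=\frac{J''}q+\frac{2(J-qJ')}{q^3}>0. \tag{12}$$
Assumption 3 holds because $\sum_{j\ge1}(1-1/\ell)^j\le\ell$.

By Jensen's inequality, $h^\pi d^\pi\ge J(h^\pi)+\theta h^\pi$, with equality for constant policies. Hence
$$g^2=\min_q\{J(q)+\theta q\}\ge9/2 .$$
The function $\Gamma_\theta(q)=J(q)+\theta q-g^2$ is convex and nonnegative. Let $h^*$ be its minimizer.

- For $p<\infty$, $h^*=2-\operatorname{sgn}(\theta)|\theta|^{1/(p-1)}$. The standard inequality $(|x|^{p-2}x-|y|^{p-2}y)(x-y)\ge2^{2-p}|x-y|^p$ gives, after integration, $\Gamma_\theta(q)\ge(2^{2-p}/p)|q-h^*|^p$. This verifies Assumption 4.
- For $p=\infty$ and $\theta\ne0$, $h^*=2-\operatorname{sgn}\theta$ and $\Gamma_\theta(q)=|\theta|\,|q-h^*|$.

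Substituting $d_n=(g^2+\Gamma_\theta(h_n))/h_n+C_n-\theta$ into the definition of $Y_R$ gives
$$Y_R=\sum_{n\le R}\frac{\Gamma_\theta(h_n)}{h_n}+g^2\sum_{n\le R}\frac{(h_n-\bar h_R)^2}{h_n\bar h_R^2}+\sum_{n\le R}(C_n-\theta).$$
By (3) and Lemma A.1(i), every causal policy therefore satisfies
$$\operatorname{Reg}_\theta\ge\frac16\,\mathbb E_\theta\sum_{n\le R}\big[\Gamma_\theta(h_n)+(h_n-\bar h_R)^2\big]-4\ell. \tag{13}$$

The first $n$ decisions are a function of the random seed, the redraw times and $V_n$ independent draws from $\mu_\theta$, where $\mathbb E V_n\le1+n/\ell$. The laws of the seed and the redraw times do not depend on $\theta$.

### B. The Case $2<p\le\infty$

For finite $p$, put $\delta=M^{-1/(3p-4)}$ and $\theta_0=\delta^{p-1}$. For $p=\infty$, put $\delta=1$ and $\theta_0=M^{-1/3}$. In both cases,
$$M\theta_0\delta=\delta^2/\theta_0^2=\psi_p(M).$$
Under $\theta=\pm\theta_0$ we have $h^*=2\mp\delta$. Moreover, $\Gamma_\theta(q)\gtrsim\theta_0\delta$ whenever $|q-h^*|\ge\delta/2$.

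Take $M$ large enough that $\theta_0^2\le1/64$, and let $n=\lfloor\ell/(32\theta_0^2)\rfloor$. Then $\ell/(64\theta_0^2)\le n\le N<R$. For one draw,
$$\operatorname{KL}(\mu_{\theta_0}\|\mu_{-\theta_0})=\theta_0\log\frac{1+\theta_0}{1-\theta_0}\le4\theta_0^2 .$$
By data processing, the divergence between the two laws of $\bar h_n$ is at most $4\theta_0^2(1+n/\ell)\le1/2$. Pinsker's inequality gives
$$P_{\theta_0}(\bar h_n\ge2)+P_{-\theta_0}(\bar h_n<2)\ge1/2 .$$
So for one of the two signs, $|\bar h_n-h^*|\ge\delta$ with probability at least $1/4$. On this event there are two possibilities.

- If $|\bar h_R-h^*|\ge\delta/2$, convexity gives $\sum_{i\le R}\Gamma_\theta(h_i)\ge N\Gamma_\theta(\bar h_R)\gtrsim N\theta_0\delta$.
- Otherwise $|\bar h_n-\bar h_R|\ge\delta/2$, and $\sum_{i\le n}(h_i-\bar h_R)^2\ge n\delta^2/4\gtrsim\ell\delta^2/\theta_0^2$.

Both lower bounds are of order $\ell\psi_p(M)$. For large $M$, this dominates the term $4\ell$ in (13).

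### C. The Case $p=2$

Here $\Gamma_\theta(q)=(2-q-\theta)^2/2$, so we regard $2-h_n$ as an estimator of $\theta$.

We use the van Trees inequality [14] in the following form. Suppose a prior on a compact interval has a continuously differentiable density that vanishes at the endpoints, with Fisher information $I_0$. Suppose the data take finitely many values, with positive probabilities that are smooth in $\theta$ and Fisher information at most $I$. Then every estimator has Bayes mean square error at least $1/(I+I_0)$.

Take the prior density $2\cos^2(\pi\theta)$ on $[-1/2,1/2]$, for which $I_0=4\pi^2$. One draw from $\mu_\theta$ has information $1/(1-\theta^2)\le4/3$. Condition on the seed and the redraw times, and then use Jensen's inequality:
$$\mathbb E(2-h_n-\theta)^2\ge\mathbb E\,\frac1{4V_n/3+4\pi^2}\ge\frac1{41+2n/\ell}.$$
Since $R>N$, averaging (13) over the prior gives
$$\sup_\theta\operatorname{Reg}_\theta\ge\frac1{12}\sum_{n\le N}\frac1{41+2n/\ell}-4\ell\gtrsim\ell\log(2M)$$
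for large $M$. ∎

## Appendix F. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (a) The function $q\,d(q)$ is concave, with endpoint values $B$ and $2$. Thus $t^*=2N$.

Whenever $\hat d>(B-1)\hat r$, NAC-FL chooses $q=1$. The resulting pair $(h_n,d_n)=(1,B)$ satisfies the same strict inequality, so the update preserves it. Hence $q=1$ in every round, and $T=BR>BN$.

(b) Let $J(q)=6+\kappa(q-2)^2/2$, so that $t^*=6N$. As in (12), $d$ is strictly convex and decreasing, with
$$-d'(q)=\frac{J(q)}{q^2}+\frac{\kappa(2-q)}q .$$
Since $-d'(1)\le7.5$, the initialization gives $h_1=1$. For $n\ge1$ we have $\hat r^n=\bar h_n$ and $\hat d^n=\bar d_n\ge d(\bar h_n)$.

Suppose $x=\bar h_n<2$, and let $y=h_{n+1}$. We claim that $y-x\le\kappa(2-x)/3$. We may assume $y>x$, so that $y>1$. Optimality of $y$ then gives
$$-d'(y)\ge\bar d_n/x\ge J(x)/x^2>3/2=-d'(2).$$
Thus $y<2$ and $J(y)\le J(x)$. Consequently,
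$$\frac{\kappa(2-y)}y\ge J(x)\big(x^{-2}-y^{-2}\big)\ge\frac{12(y-x)}{y^3},$$
which proves the claim.

It follows that
$$2-\bar h_{n+1}\ge\Big(1-\frac\kappa{3(n+1)}\Big)(2-\bar h_n)\ge\Big(\frac n{n+1}\Big)^{\kappa/3}(2-\bar h_n).$$
By induction, $2-\bar h_n\ge n^{-\kappa/3}$. Since $h\le3$, we have $R\le4N$. Therefore
$$T>N\bar h_R\bar d_R\ge NJ(\bar h_R)\ge t^*+\frac\kappa2N(4N)^{-2\kappa/3}\ge t^*+\frac\kappa8N^{1-2\kappa/3}.\qquad∎$$

*Proof of Proposition 2.* (a) Let $\Lambda^*$ be the zero set of $\Delta$, and put $u_k=\mathbb E\operatorname{dist}(\lambda_k,\Lambda^*)^2$. In (7), take $v$ to be a point of $\Lambda^*$ nearest to $\lambda_k$. Bounding the noise by $\operatorname{osc}Z_k$ gives
$$e_{k+1}+\rho_km_k\le\rho_ku_k+Cs_k .$$
Hence $e_k\to0$. Since $\Delta$ is continuous on a compact set, $u_k\to0$ as well. Then $m_k\le u_k+Cs_k/\rho_k\to0$. Proposition B.1 and Lemma 2(ii) give $\operatorname{Reg}=o(N)$.

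Under quadratic growth, (10) holds with $w_k=\rho_k$, which is now summable over all $k$. Lemma A.3 and (9) give $e_k,m_k\lesssim s_k^2$ for every $k$. Proposition B.1 and (6) then give $\operatorname{Reg}\lesssim\ell\log(2M)$. The proof of Theorem 1(c) used only $\sum_{k\le K}\rho_k\lesssim1$, so it applies unchanged.

(b) Suppose such a policy exists, and assume without loss of generality that $\eta\le1$. Constants may now depend on the policy and on $\eta$, but not on $\theta$. The law of $(h_i)_i$ does not depend on $N$.

Apply (13) with $N=2n$. Then $R>2n$, and
$$\sum_{i\le R}(h_i-\bar h_R)^2\ge\sum_{i\le2n}(h_i-\bar h_{2n})^2\ge n(\bar h_n-\bar h_{2n})^2 .$$
Uniformly in $\theta$, we obtain
$$\mathbb E_\theta(\bar h_n-\bar h_{2n})^2\lesssim n^{-\eta},\qquad\mathbb E_\theta\Gamma_\theta(\bar h_n)\lesssim n^{-\eta}.$$
For $\theta\ne0$, the second bound shows that $\mathbb E_\theta\bar h_n\to2-\operatorname{sgn}\theta$. Summing the square roots of the first bound along $n,2n,4n,\dots$ gives
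$$|\mathbb E_\theta\bar h_n-(2-\operatorname{sgn}\theta)|\lesssim n^{-\eta/2}\qquad\text{for all }\theta\ne0 .$$
Fix $n$ so large that the left side is at most $1/2$ for all $\theta\ne0$. Then $\theta\mapsto\mathbb E_\theta\bar h_n$ is discontinuous at $0$. But it is a polynomial in $\theta$, because $\bar h_n$ depends only on the seed and on $n$ independent draws from $\mu_\theta$. This is a contradiction. ∎
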